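# On the Query Complexity of Approximate Fairness Hierarchies in Cake Cutting: A Staircase from Quadratic to Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cake cutting for $n$ agents in the Robertson–Webb query model. Mehra and Psomas introduced the CHB and CLB hierarchies of fairness notions, and showed that: (i) $O(n^4)$ queries suffice for a proportional allocation in which every agent values every piece at least $\frac1{2n}$, which is their route to CHB-$n$; (ii) CHB-$2$, and hence this guarantee, requires $\Omega(n^2)$ queries; (iii) CLB-$2$ has no bounded protocol, while the relaxation $\delta$-CLB-$k$ has one with $O(n^6)$ queries for constant $\delta$.

We determine how far the guarantees in (i) and (iii) can be sped up by protocols that never err. The guarantee in (i) has query complexity $\tilde\Theta(n^{8/3})$. It sits exactly at a phase transition: if $\frac1{2n}$ is replaced by $\frac\theta n$, for a constant $\theta\in(0,1)$ whose reciprocal is not an integer, the complexity is $\tilde\Theta(n^{2+1/\lfloor1/\theta\rfloor})$.

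The same staircase governs the approximate CLB hierarchy. For such $\theta$, for $2\le k\le(1-\Omega(1))n$, and for $\delta=(1-\theta)\frac{k-1}{n-k}$, the complexity of $\delta$-CLB-$k$ is $\tilde\Theta(n^2k^{1/\lfloor1/\theta\rfloor})$. For every constant $\delta>0$, $\delta$-CLB-$n$ requires $\Omega(n^3)$ queries, and $O(n^3\log n)$ suffice.

## 1 Introduction

In cake cutting, the interval $[0,1]$ must be divided among $n$ agents, whose valuations $V_1,\dots,V_n$ are accessed through the queries of Robertson and Webb [RW98]. Two extremes are well understood. Proportional allocations have deterministic query complexity $\Theta(n\log n)$ [EP84, EP11]. Perfect allocations, in which everyone values every piece at exactly $1/n$, admit no bounded protocol [PW17].

Mehra and Psomas [MP25] placed two hierarchies between these extremes, Complement Harmonically Bounded (CHB) and Complement Linearly Bounded (CLB). Both limit the value that a member of a group assigns to the cake given to outsiders. They gave two algorithms. The first uses $O(n^4)$ queries to find a proportional allocation with $V_i(A_j)\ge\frac1{2n}$ for all $i,j$, which implies CHB-$n$. The second achieves $\delta$-CLB-$n$, a relaxation of the unattainable CLB-$n$, with roughly $n^6/\delta$ queries. Their only finite lower bound is $\Omega(n^2)$.

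In this paper we ask what these guarantees really cost. The answer involves infinitely many exponents between $2$ and $3$.

### 1.1 Our contributions

Say that a complete allocation has *floor* $\theta$ if $V_i(A_j)\ge\theta/n$ for all $i,j$. For $2\le k\le n-1$, let
$$\delta_k(\theta)=(1-\theta)\,\frac{k-1}{n-k}.$$
In Section 3 we observe that $\delta_k(\theta)$-CLB-$k$ moves from proportionality at $\theta=0$ to exact CLB-$k$ at $\theta=1$. Table 1 summarizes our bounds.

| Constant $\theta$ | Proportional with floor $\theta$ | $\delta_k(\theta)$-CLB-$k$, for $2\le k\le(1-\Omega(1))n$ |
|---|---|---|
| $\frac12<\theta<1$ | $\tilde\Theta(n^3)$ | $\tilde\Theta(n^2k)$ |
| $\theta=\frac12$ | $\tilde\Theta(n^{8/3})$ | $\Omega(n^2k^{1/2})$ and $\tilde O(n^2k)$ |
| $\frac13<\theta<\frac12$ | $\tilde\Theta(n^{5/2})$ | $\tilde\Theta(n^2k^{1/2})$ |
| $\frac1{L+1}<\theta<\frac1L$ | $\tilde\Theta(n^{2+1/L})$ | $\tilde\Theta(n^2k^{1/L})$ |

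*Table 1: Query complexity of protocols that never err. The tilde hides a factor $O(\log^5n)$ in the upper bounds only. The lower bounds for floors hold even without proportionality.*

In Section 4 we prove the upper bounds on the steps of the staircase (Theorem 1). An allocation with a constant floor may need $\Omega(n^2)$ cuts, so a subcubic protocol cannot show every cut to every agent. We instead split the cake into $L$ regions that are cut at different scales. Each agent only inspects the places where the scale suits her.

In Section 5 we prove our main results, the lower bounds. They exploit a conflict between scales. An agent who likes only a short interval needs that interval to be cut finely. An agent who likes a long interval, and answers few queries, can only vouch for cake that is cut coarsely. We place agents at $L+1$ scales, and show that each scale needs its own $\theta$ fraction of the cake. This is impossible when $\theta>\frac1{L+1}$ (Theorem 2). A consequence is an $\Omega(n^3)$ bound for $\delta$-CLB-$n$, for every constant $\delta$ (Corollary 1).

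At $\theta=\frac12$ two scales fit exactly, and lower-order terms decide. Suppose that each piece has $t$ coarse intervals. These also serve the fine-scale agents, which frees an $O(t/n)$ fraction of the cake. But agents with noisy valuations force the coarse part to grow by $\Omega(1/\sqrt t)$. Hence $t=\Omega(n^{2/3})$, and $\Omega(n^{8/3})$ queries are necessary (Theorem 3).

In Section 6 we match this bound up to logarithmic factors, with exact proportionality (Theorem 4). The same tools give $\delta$-CLB-$n$ in $O(n^3\log(n/\delta))$ queries, for $0<\delta\le1$ (Corollary 2).

Some cases remain open. We do not determine the complexity of floor $1/L$ for integers $L\ge3$, or of $\delta_k(1/L)$-CLB-$k$ for integers $L\ge2$. Our lower bounds do not cover protocols that may err. They also give nothing new for CHB-$n$ or envy-freeness, which do not imply the guarantees studied here.

### 1.2 Related work

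The closest work is [MP25]. Its $\Omega(n^2)$ bound for CHB-$2$ uses the active intervals of Procaccia [Pro09], as does our Lemma 5. Both papers answer all queries according to the uniform valuation, and that instance can be certified with $O(n^2)$ queries. We know of no earlier superquadratic lower bound for the problems in Table 1. The lower bounds for approximately equitable or perfect division in [PW17, BN22] concern the dependence on the precision.

Our hard instances borrow two standard ingredients. Agents with disjoint supports force many cuts in necklace splitting [Alo87], and random signs give lower bounds in discrepancy theory [Spe85].

Brânzei and Miltersen [BM15] find $\epsilon$-perfect allocations with $O(n^3/\epsilon)$ queries. Alon and Graur [AG20] obtain floor $1/n$ with $n(n-1)$ cuts, and $\epsilon$-perfect divisions with $O(n^2\log(n/\epsilon))$ cuts. A near-cubic query bound for near-perfect division, without exact proportionality, is implicit in their work. Our Lemmas 4 and 7 adapt their sweep and their iterated rounding.

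From [MP25] we take the idea of setting aside a residue and assigning pieces late. We combine it with the recursion of Even and Paz [EP84]. Recursive splitting is also standard in multicolor discrepancy [DS03].

For envy-freeness, recent work gives a single-exponential protocol [YB26], polynomial randomized protocols [MS26, FH26], and a polynomial deterministic protocol [Azi26]. Farhadi and Hajiaghayi [FH26] also extend the quadratic lower bound to protocols that may err. They note that a cubic lower bound for envy-freeness was announced in 2017 without a public proof.

## 2 Preliminaries

The set of agents is $N=\{1,\dots,n\}$. Each $V_i$ is a probability measure on $[0,1]$ with a density. A *piece* is a finite union of intervals. We write $|P|$ for the length of a piece $P$, and we ignore finite sets of points. An allocation $A=(A_1,\dots,A_n)$ is *complete* if its pieces partition the cake. For $S\subseteq N$, let $A_S=\bigcup_{j\in S}A_j$ and $\bar S=N\setminus S$.

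Throughout, $n$ is sufficiently large, and
$$H=\lceil\log_2n\rceil,\qquad K=\lceil72H^2\ln n\rceil .$$

Let $Z$ be a sum of independent variables $Z_b\in[0,a_b]$. Hoeffding's inequality bounds the probability of each of $Z-\mathbb EZ\ge x$ and $Z-\mathbb EZ\le-x$ by $\exp(-2x^2/\sum_ba_b^2)$. If every $a_b\le a$, the Chernoff bounds give $\Pr[Z\ge2\mu]\le e^{-\mu/(8a)}$ when $\mathbb EZ\le\mu$, and $\Pr[Z\le\mu/2]\le e^{-\mu/(8a)}$ when $\mathbb EZ\ge\mu$.

### 2.1 Robertson–Webb Model

The query $\mathrm{Eval}_i(I)$ returns $V_i(I)$ for an interval $I$. The query $\mathrm{Cut}_i(x,v)$ returns the smallest $y\ge x$ with $V_i([x,y])=v$. Computation between queries is free.

We say that agent $i$ has *evaluated* a point $x$ if $V_i([0,x])$ is known, which costs one query. If she has evaluated all endpoints of a piece, then her value for it is known. One more query then marks a prefix of that piece with any feasible value.

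Our algorithms are deterministic. We use randomness only to prove that some finite choice satisfies inequalities between values that are already known. The algorithm finds such a choice by exhaustive search.

### 2.2 Fairness notions

An allocation is *proportional* if $V_i(A_i)\ge1/n$ for all $i$.

**Definition 1 (Floor).** An allocation has *floor* $\theta$ if it is complete and $V_i(A_j)\ge\theta/n$ for all $i,j\in N$.

**Definition 2 ($\delta$-CLB-$k$ [MP25]).** An allocation is $\delta$-CLB-$k$ if it is complete and proportional, and $V_i(A_{\bar S})\le(1+\delta)\frac{n-|S|}{n}$ whenever $i\in S$ and $2\le|S|\le k$. The case $\delta=0$ is CLB-$k$.

## 3 Relations Between Fairness Notions

**Lemma 1.** *Let $2\le k\le n-1$, $\theta\in[0,1]$ and $\delta=\delta_k(\theta)$.*

1. *In a $\delta$-CLB-$k$ allocation, $V_i(A_S)\ge\frac{1+\theta(k-1)}n\ge\frac{\theta k}n$ whenever $i\in S$ and $|S|=k$.*
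2. *Let $A$ be complete and proportional. Suppose that each agent $i$ either has $V_i(A_i)\ge k/n$, or has $V_i(A_j)\ge\theta/n$ for all $j$. Then $A$ is $\delta$-CLB-$k$.*

*Proof.* The first part follows from $n-(1+\delta)(n-k)=1+\theta(k-1)$.

For the second, let $i\in S$ and $|S|=s\le k$. If $V_i(A_i)\ge k/n$, then $V_i(A_{\bar S})\le\frac{n-s}n$. Otherwise $V_i(A_S)\ge\frac{1+\theta(s-1)}n$, so $V_i(A_{\bar S})\le\frac{n-s+(1-\theta)(s-1)}n$. Finally, $(1-\theta)(s-1)\le\delta(n-k)\le\delta(n-s)$. ∎

## 4 An Algorithm for Floors and $\delta$-CLB-$k$

**Theorem 1.** *Fix an integer $L\ge1$ and a constant $0<\theta<1/L$. For $2\le k\le n-1$, a $\delta_k(\theta)$-CLB-$k$ allocation can be computed with $O(n^2k^{1/L}\log^5n)$ queries. A proportional allocation with floor $\theta$ can be computed with $O(n^{2+1/L}\log^5n)$ queries.*

### 4.1 Distributing a base and a residue

Fix a binary tree with $n$ leaves and height $H$, in which a node $u$ with $|u|\ge2$ leaves has children with $\lfloor|u|/2\rfloor$ and $\lceil|u|/2\rceil$ leaves. Each child has at least $|u|/3$ leaves, and the sum of $|u|$ over internal nodes is at most $nH$.

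Algorithm 1 sends a *base* $B$, a *residue* $R$, and the agents down this tree. The base provides the floor, and the residue makes proportionality exact. At node $u$, a subroutine called the *splitter* partitions the current base $B_u$ between the children $v$ and $w$. Each agent $i$ in the current set $N_u$ must have evaluated the endpoints of both parts, and must satisfy
$$\Big|V_i(B_v)-\tfrac{|v|}{|u|}V_i(B_u)\Big|\le\frac{\eta|u|}{3nH}.\tag{1}$$
The same inequality then holds for $w$.

> **Algorithm 1: Distributing a base and a residue**
>
> **Input:** disjoint pieces $B,R$ whose endpoints everyone has evaluated, a set $X\subseteq N$, and a tolerance $\eta\in(0,1)$ with $V_i(R)\ge\eta$ for all $i\notin X$.
>
> 1. Assign the agents of $X$ to distinct leaves. Let $a_u$ be the number of unassigned leaves below $u$. For $i\notin X$, set
> $$d_i(u)=|u|\,\frac{V_i(B)+\eta}n+a_u\,\frac{V_i(R)-\eta}{n-|X|}.$$
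> 2. At the root, set $(B_u,R_u,N_u)=(B,R,N\setminus X)$.
> 3. At each internal node $u$ with children $v,w$, from the top down:
>    - Use the splitter to obtain $B_v$ and $B_w$.
>    - Each $i\in N_u$ marks a prefix of $R_u$ worth $d_i(v)-V_i(B_v)$.
>    - The $a_v$ agents with the leftmost marks form $N_v$, and the others form $N_w$.
>    - Cut $R_u$ at the $a_v$-th mark (at its left end if $a_v=0$) into a prefix $R_v$ and a suffix $R_w$. The agents of $N_u$ evaluate this cut.
> 4. Give $B_u\cup R_u$ to the agent at each leaf $u$.

**Lemma 2.** *Algorithm 1 allocates all of $B\cup R$, using $O(n\log n)$ queries outside the splitter. Each $i\notin X$ receives value at least $\frac{V_i(B)+\eta}n+\frac{V_i(R)-\eta}{n-|X|}$. For $X=\emptyset$ this equals $V_i(B\cup R)/n$.*

*Proof.* By (1), the quantity $nV_i(B_u)/|u|$ changes by at most $\eta/H$ from a node $u$ with $i\in N_u$ to either child. So for each child $v$ of $u$ and each $i\in N_u$,
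$$V_i(B_v)\le|v|\,\frac{V_i(B)+\eta}n\le\min\Big\{d_i(v),\frac{|v|}n\Big\}.\tag{2}$$

We show by induction that $V_i(B_u\cup R_u)\ge d_i(u)$ for $i\in N_u$. Equality holds at the root. Since $d_i(u)=d_i(v)+d_i(w)$, the hypothesis gives
$$V_i(R_u)\ge\big(d_i(v)-V_i(B_v)\big)+\big(d_i(w)-V_i(B_w)\big).$$
Both terms are nonnegative by (2), so the mark exists. If $i\in N_v$, then $R_v$ contains everything in $R_u$ to the left of her mark. If $i\in N_w$, then $R_w$ contains everything to its right. This completes the induction. Node $u$ costs $O(|u|)$ queries outside the splitter. ∎

Our first splitter protects agents who have left a subtree, while showing them few of its cuts. Suppose that $B$ is partitioned into intervals called *atoms*. A *claim* of agent $i$ is a set $\mathcal C$ of atoms whose endpoints she has evaluated. Its *value* is $\lambda=V_i(\bigcup\mathcal C)$. It has *grain* $\nu>0$ if each of its atoms is worth at most $\nu$ to her.

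**Lemma 3.** *Consider at most $n^2$ claims whose cardinalities sum to $Q$. There is a splitter that uses $O(QH+n^2KH/\eta^2)$ queries in total, such that for every claim and every leaf $u$,*
$$V_i\Big(B_u\cap\bigcup\mathcal C\Big)\ge\frac{\lambda-\sqrt{Kn\nu\lambda}}n .$$

*Proof.* Discard the claims with $\lambda\le Kn\nu$, for which the bound is trivial. For a remaining claim, let $W$ be the restriction of $V_i$ to $\bigcup\mathcal C$. We maintain two invariants.

- Every endpoint of $B_u$ is an atom endpoint or has been evaluated by everyone. Note that $W([0,x])$ is known at all such points $x$.
- The quantity $nW(B_u)/|u|$ changes by at most $\sqrt{Kn\nu\lambda}/H$ from parent to child.

The second invariant gives the desired bound. It also gives $W(B_u)\le2\lambda|u|/n$.

Consider a node with $|u|=m$, and let $\nu_0=\eta^2/(Kn)$. We select two kinds of points.

(a) Each $i\in N_u$ marks $B_u$ into consecutive parts worth at most $2m\nu_0$ each. Since $V_i(B_u)\le m/n$, she needs at most $K/\eta^2$ marks. Everyone evaluates these marks.

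(b) For each claim, scan its atoms from left to right. Select the right endpoint of an atom whenever the $W$-value of $B_u$ accumulated since the last selection reaches $m\nu$. The resulting parts have $W$-value at most $2m\nu$. The number of points is at most $W(B_u)/(m\nu)\le2\lambda/(n\nu)\le2|\mathcal C|/n$. Only the agents of $N_u$ evaluate these points.

Cut the components of $B_u$ at all selected points. Put each resulting interval in $B_v$ independently with probability $|v|/m$, and otherwise in $B_w$. For a claim, the squared $W$-values of these intervals sum to at most $4m^2\nu\lambda/n$. By Hoeffding's inequality,
$$\Pr\Big[\big|W(B_v)-\tfrac{|v|}mW(B_u)\big|>\tfrac m{3nH}\sqrt{Kn\nu\lambda}\Big]\le2e^{-K/(18H^2)}\le2n^{-4}.$$
The same calculation with $\lambda=1$ and $\nu=\nu_0$ shows that (1) fails for a given $i\in N_u$ with probability at most $2n^{-4}$. So some assignment avoids all these events. All the values involved are known, so we can find it. It preserves both invariants.

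The node costs $O(mnK/\eta^2+mQ/n)$ queries. Summing over nodes gives the bound. ∎

### 4.2 A common grid

For small $k$ we cannot afford a grid that is fine for all agents. The next lemma sets aside private cake for the agents who would make the grid too large.

**Lemma 4.** *Let $2\le k\le n$ and $\eta\in(0,1)$, and let $1/\epsilon\ge n$ be an integer. With $O(n/\epsilon)$ queries we can find a set $X\subseteq N$ and a partition of the cake into $O(kH/(\eta\epsilon))$ grid intervals such that:*

1. *Each $i\notin X$ values every grid interval at most $2\epsilon$.*
2. *The agents $i\in X$ have pairwise disjoint pieces $P_i$ with $V_i(P_i)\ge\frac{4k}{\eta|X|}$. Agent $i$ has evaluated the endpoints of $P_i$, and $V_i(P_i\cap I)\le\epsilon$ for each grid interval $I$.*

*In particular, $X=\emptyset$ if $k=n$.*

*Proof.* Each agent cuts the cake into $1/\epsilon$ intervals worth $\epsilon$ to her. We make no further queries, and proceed in rounds, starting with $Y=N$.

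In a round with $|Y|=m$, each agent of $Y$ has a quota of $\lceil8k/(\eta\epsilon m)\rceil$ intervals. Start at position $x=0$. Among the intervals $[a,b]$ with $a\ge x$ that belong to agents of $Y$ below quota, choose one with the smallest $b$. Award it to its agent and move $x$ to $b$. The round ends when no such interval exists.

Let $Y'$ be the set of agents who met their quota. If $Y'=\emptyset$ or $|Y'|\ge m/2$, stop with $X=Y'$, and let $P_i$ be the union of the intervals awarded to $i$ in this round. Otherwise, start a fresh round with $Y=Y'$.

The grid points are all positions visited in all rounds. There are at most $H+1$ rounds, and each adds at most $8k/(\eta\epsilon)+n$ points.

An agent $i\notin X$ stays below quota throughout some round. Let $x$ be a position in that round, and let $x'$ be the next position, or $1$ if there is none. If $V_i([x,x'])>2\epsilon$, then one of her intervals $[a,b]$ has $x\le a$ and $b<x'$. This contradicts the selection rule, and proves the first property.

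If $X\ne\emptyset$, then $m\le2|X|$ in the last round, which gives the bound on $V_i(P_i)$. A grid interval overlaps at most one interval awarded in that round, so $V_i(P_i\cap I)\le\epsilon$. For $k=n$ the bound on $V_i(P_i)$ would exceed $1$, so $X$ is empty. ∎

### 4.3 Proof of Theorem 1

Set $\eta=(1/L-\theta)/6$, $\epsilon=1/\lceil2Kn/\eta^2\rceil$ and $T=\lfloor k^{1/L}\rfloor$. For the statement about floors, take $k=n$.

> **Algorithm 2: An algorithm for floors and $\delta$-CLB-$k$**
>
> 1. Apply Lemma 4. The grid intervals have level $0$. For $\ell=0,\dots,L-2$, form the level-$(\ell+1)$ intervals by merging groups of $T$ consecutive level-$\ell$ intervals (the last group may be smaller). Call the level-$(L-1)$ intervals *blocks*. Everyone evaluates their endpoints.
> 2. For each $i\notin X$, start from the blocks, and repeatedly replace an interval worth more than $2\epsilon$ to her by its children, which she evaluates. Call the resulting partition $\mathcal P_i$.
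> 3. Give each block a type in $\{\text{private},\text{residue},0,\dots,L-1\}$ so that (3) and (4) below hold. Let $P$, $R$ and $B$ be the unions of the private, residue and remaining blocks.
> 4. The atoms of a type-$\ell$ block are its level-$\ell$ intervals. The claim of $i\notin X$ consists of the members of $\mathcal P_i$ whose level equals the type of their block.
> 5. Run Algorithm 1 on $(B,R,X,\eta)$ with the splitter of Lemma 3.
> 6. Give $P_i\cap P$ to each $i\in X$, and allocate the rest of $P$ arbitrarily.

Let $\lambda_i$ be the value of the claim of agent $i$. The requirements in step 3 are
$$\lambda_i\ge\tfrac1L-5\eta,\qquad V_i(R)\ge2\eta,\qquad V_i(P)\le\tfrac{\eta|X|}n\qquad(i\notin X),\tag{3}$$
$$V_i(P_i\cap P)\ge\tfrac kn\qquad(i\in X).\tag{4}$$
After step 2, these quantities are known for every choice of types.

**Picking the types.** Let $p=\eta|X|/(2n)$. Independently, make each block private with probability $p$, residue with probability $3\eta$, and of each other type with probability $(1-3\eta-p)/L$.

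Let $i\notin X$. A block $b$ contains at most $k$ grid intervals, so $V_i(b)\le2k\epsilon\le\eta^2/K$. Hence $\sum_bV_i(b)^2\le\eta^2/K$. We have $\mathbb E\lambda_i\ge1/L-4\eta$ and $\mathbb EV_i(R)=3\eta$. By Hoeffding's inequality, each of the first two conditions in (3) fails with probability at most $e^{-2K}$.

The other conditions are trivial if $X=\emptyset$. Otherwise, $\mathbb EV_i(P_i\cap P)=pV_i(P_i)\ge2k/n$ for $i\in X$. This also shows that $\mathbb EV_i(P)=p\ge2k/n$ for $i\notin X$. In both sums a block contributes at most $2k\epsilon$. By the Chernoff bounds, each remaining condition fails with probability at most $e^{-1/(8n\epsilon)}\le e^{-K/4}$. A union bound shows that suitable types exist.

**Query complexity.** Since $k\le(2T)^L$, the number of blocks is $M=O(TH/\epsilon)=O(nT\log^4n)$. In step 2 an agent replaces at most $1/(2\epsilon)$ intervals per level, and none at level $0$. So she evaluates $O(M+T/\epsilon)$ intervals. Steps 1 and 2 therefore cost $O(n^2T\log^4n)$ queries, and $Q$ obeys the same bound. Step 5 costs $O(n^2T\log^5n)$ queries.

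**Correctness.** The allocation is complete, and each $i\in X$ has $V_i(A_i)\ge k/n$. Now let $i\notin X$. Her claim has grain $2\epsilon$, and $2Kn\epsilon\le\eta^2$. By Lemma 3, she values every piece at least $(\lambda_i-\eta)/n\ge\theta/n$. By Lemma 2 and (3),
$$V_i(A_i)\ge\frac{1-V_i(P)}n+\big(V_i(R)-\eta\big)\Big(\frac1{n-|X|}-\frac1n\Big)\ge\frac{1-V_i(P)}n+\frac{\eta|X|}{n^2}\ge\frac1n .$$
For $k\le n-1$, Lemma 1 finishes the proof. For $k=n$ we have $X=\emptyset$, so the allocation has floor $\theta$. ∎

## 5 Lower Bounds

Our hard instances do not depend on the protocol, and the bounds hold for every execution on them. They therefore also apply to randomized protocols that never err.

Fix an execution. The points that appear in queries to agent $i$, or in her answers, divide the cake into intervals that we call her *cells*. These are the active intervals of [Pro09]. After $Q$ queries, the agents have at most $2Q+n$ cells in total. The *colors* of an interval $I$ are the agents $j$ with $|A_j\cap I|>0$.

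**Lemma 5.** *Suppose that a protocol always outputs a complete allocation with $V_i(A_S)\ge w$, for a given $i$ and $S$. Then in every execution, the cells of $i$ whose colors all lie in $S$ have total value at least $w$ to her.*

*Proof.* In each of her other cells, move all of her value to a subinterval outside $A_S$. Call the result $V'$. For $\gamma\in(0,1)$, the valuation $(1-\gamma)V'+\gamma V_i$ agrees with $V_i$ on every cell. It is also positive wherever $V_i$ is, so each answer to a Cut query remains the smallest valid one. The same execution is thus possible with this valuation, and $(1-\gamma)V'(A_S)+\gamma V_i(A_S)\ge w$. Let $\gamma\to0$. ∎

### 5.1 The staircase

**Theorem 2.** *Fix constants $\theta,c\in(0,1)$, and let $L=\lfloor1/\theta\rfloor$. For $2\le k\le(1-c)n$, computing a $\delta_k(\theta)$-CLB-$k$ allocation requires $\Omega(n^2k^{1/L})$ queries. Computing an allocation with floor $\theta$ requires $\Omega(n^{2+1/L})$ queries.*

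*Proof.* Since $(L+1)\theta>1$, we can fix a constant $0<\eta\le c/4$ with
$$(L+1)\big(\theta-(L+6)\eta\big)>1.\tag{5}$$
Let $p=\frac{1-c}{1-c/2}<1$, and fix an integer $r$ with $p^r\le\eta$. Set $\gamma=\frac{\eta^3}{2(r+1)}$ and $k_0=8(L+1)/\eta$.

Assume first that $k\ge k_0$. We only use that the output is always complete and satisfies
$$V_i(A_S)\ge\theta k/n\qquad\text{whenever } i\in S\text{ and }|S|=k.\tag{6}$$
This holds for $\delta_k(\theta)$-CLB-$k$ by Lemma 1. It also holds for floor $\theta$, so the second statement will follow by taking $c=1/2$ and $k=\lfloor n/2\rfloor$.

**The instance.** Let $T=\lfloor(k/k_0)^{1/L}\rfloor\ge1$. For each level $\ell=0,\dots,L$, divide the cake into $T^\ell$ equal intervals, called *districts*. Each district of level $\ell$ has its own
$$\Big\lfloor\frac n{(L+1)T^\ell}\Big\rfloor\ge\frac n{2(L+1)T^\ell}\ge\frac{4n}{\eta k}$$
*residents*, whose valuations are uniform on the district. Any remaining agents are uniform on $[0,1]$.

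Let $q=\gamma nT$. Suppose, for contradiction, that the total number of cells is at most $\frac{\eta nq}{4(L+1)}$. This quantity is $\Theta(n^2k^{1/L})$.

Call a district *expensive* if at least half of its residents have more than $q$ cells, and *cheap* otherwise. At level $\ell$, at most $\eta T^\ell$ districts are expensive.

The residents of a district share a valuation, so at most $n/(\eta k)$ of them have $V_i(A_i)>\eta k/n$. This is at most a quarter of them. Each cheap district $J$ therefore has a *representative* $i$ with at most $q$ cells and $V_i(A_i)\le\eta k/n$.

The *cells of $J$* are the intersections of her cells with $J$. Call $j\ne i$ *small in $J$* if $|A_j\cap J|\le|J|/(\eta n)$. Call a cell of $J$ *useful* if:

- its length is at least $\eta|J|/q$, and
- it has at most $r$ colors other than $i$, and all of them are small in $J$.

Let $E_J$ be the union of the useful cells of $J$. Let $E_\ell$ be the union of the sets $E_J$ over the cheap districts of level $\ell$. We show that the sets $E_\ell$ are large and almost disjoint.

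**Claim 1.** *$|E_\ell|\ge\theta-6\eta$ for every $\ell$.*

*Proof.* Fix a cheap district $J$ with representative $i$. The number $g$ of small agents is at least $n-1-\eta n\ge(1-2\eta)n$, so $\frac{k-1}g\le p$. Let $S$ consist of $i$ and a uniformly random set of $k-1$ small agents. By (6) and Lemma 5, the cells of $J$ whose colors all lie in $S$ are always worth at least $\theta k/n$ to $i$.

We bound the expectation of this value. Cells whose only color is $i$ contribute at most $\eta k/n$. Consider a cell with $s\ge1$ colors other than $i$. It never contributes unless all of these are small, and then it contributes with probability at most $(\frac{k-1}g)^s$. Let $w$ be the total value of the cells with $1\le s\le r$ whose $s$ colors are all small. Then
$$\frac{\theta k}n\le\frac{\eta k}n+\frac{k-1}g\,(w+p^r).$$
Hence $w\ge(\theta-\eta)(1-2\eta)-\eta\ge\theta-4\eta$.

The cells shorter than $\eta|J|/q$ have total length at most $\eta|J|$, so $|E_J|\ge(\theta-5\eta)|J|$. The claim follows because the cheap districts of a level have total length at least $1-\eta$. ∎

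**Claim 2.** *$|E_\ell\cap E_{\ell'}|\le2\eta$ for $\ell<\ell'$.*

*Proof.* Let $J'$ be a cheap district of level $\ell'$, and let $J$ be the level-$\ell$ district that contains it. If $J$ is expensive, then $E_\ell$ misses $J'$, so assume that $J$ is cheap.

Since $|J'|\le|J|/T$, at most $\frac q{\eta T}+2=\frac{\gamma n}\eta+2$ useful cells of $J$ overlap $J'$. Together they have at most $(r+1)(\frac{\gamma n}\eta+2)$ colors.

Every color in $E_{J'}$ is either small in $J'$ or is the representative of $J'$, whose piece covers at most an $\eta$ fraction of $J'$. For large $n$, therefore,
$$\frac{|E_\ell\cap E_{J'}|}{|J'|}\le\eta+(r+1)\Big(\frac{\gamma n}\eta+2\Big)\frac1{\eta n}\le2\eta .$$
Summing over $J'$ proves the claim. ∎

The two claims give
$$1\ge\sum_\ell|E_\ell|-\sum_{\ell<\ell'}|E_\ell\cap E_{\ell'}|\ge(L+1)(\theta-6\eta)-L(L+1)\eta,$$
which contradicts (5).

**Bounded $k$.** It remains to prove an $\Omega(n^2)$ bound for $2\le k<k_0$. Let all agents be uniform. Proportionality forces $V_i(A_i)=1/n$.

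Suppose that agent $i$ has at most $(n-k)/k$ cells. Then at most $n-k$ colors occur in those of her cells that have at most $k$ colors. Let $S$ consist of $i$ and $k-1$ other agents that do not occur there. A cell whose colors all lie in $S$ then has only the color $i$. Such cells are worth at most $\frac1n<\frac{1+\theta(k-1)}n$ in total, contradicting Lemmas 1 and 5. So every agent has $\Omega(n)$ cells, which completes the proof of Theorem 2. ∎

**Corollary 1.** *For every constant $\delta>0$, computing a $\delta$-CLB-$n$ allocation requires $\Omega(n^3)$ queries.*

*Proof.* Let $c=1/(4\delta+2)$ and $k=\lfloor(1-c)n\rfloor$. As $n$ grows, $\delta_k(2/3)$ tends to $(4\delta+1)/3>\delta$. So for large $n$, every $\delta$-CLB-$n$ allocation is $\delta_k(2/3)$-CLB-$k$. Apply Theorem 2, with $L=1$. ∎

### 5.2 The critical floor

For floor $1/2$, Theorem 2 gives $\Omega(n^{5/2})$. A different instance gives more.

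**Theorem 3.** *Computing a complete allocation with $V_i(A_j)\ge\frac1{2n}$ for all $i,j$ requires $\Omega(n^{8/3})$ queries.*

*Proof.* Set
$$f=\lfloor n/3\rfloor,\qquad t=\lfloor n^{2/3}/500\rfloor,\qquad G=80nt,\qquad\Delta=\frac1{250\,n\sqrt t}.$$

**The instance.** Divide the cake into $f$ equal intervals $J_1,\dots,J_f$, and separately into $G$ equal *slots*. There are three kinds of agents.

- There are $f$ *local* agents. The $a$-th is uniform on $J_a$.
- There are $f$ *noisy* agents. Noisy agent $i$ has $V_i=W_i/W_i([0,1])$, where $W_i$ has density $1+\xi_{is}/2$ on slot $s$, for signs $\xi_{is}\in\{-1,1\}$ chosen below.
- The remaining agents, at least $n/3$ of them, are uniform on $[0,1]$.

**Claim 3.** *The signs can be chosen so that:*

1. *$W_i([0,1])\ge1-n\Delta$ for every noisy agent $i$.*
2. *For every union $U$ of at most $4t$ intervals with $|U|\ge\frac1{4n}$, at least $f/20$ noisy agents have $W_i(U)\le|U|-\Delta$.*

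*Proof.* Choose the signs independently and uniformly. By Hoeffding's inequality, the first property fails for a given agent with probability at most $\exp(-2Gn^2\Delta^2)=e^{-\Omega(n)}$.

Fix a union $U$ of at most $4t$ intervals with $|U|\ge\frac1{5n}$. The slots contained in $U$ have total length at least $\frac1{5n}-\frac{8t}G=\frac1{10n}$. Hence
$$Z=W_i(U)-|U|=\tfrac12\sum_s\xi_{is}\,|U\cap s|$$
has $\mathbb EZ^2\ge\frac1{40nG}=\frac1{3200n^2t}\ge16\Delta^2$.

As a weighted sum of random signs, $Z$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge\frac14\mathbb EZ^2]\ge(\frac34)^2\cdot\frac13$. Thus $\Pr[Z\le-2\Delta]\ge\frac3{32}$. The agents are independent, so with probability $1-e^{-\Omega(n)}$, at least $f/20$ of them have $W_i(U)\le|U|-2\Delta$.

At most $(n^4+1)^{8t}=e^{o(n)}$ such sets have all their endpoints at multiples of $n^{-4}$. So one choice of signs works for all of them and also satisfies the first property.

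Finally, take any $U$ as in the second property, and round its endpoints to multiples of $n^{-4}$. This changes each of $|U|$ and $W_i(U)-|U|$ by at most $8tn^{-4}\le\Delta\le\frac1{20n}$. The second property follows. ∎

Suppose, for contradiction, that the total number of cells is at most $n^2t/200$. Let $t_{ij}$ be the number of cells of agent $i$ contained in $A_j$. Call $j$ *plain* if fewer than $f/20$ noisy agents have $t_{ij}>t$.

Every $j$ that is not plain accounts for at least $tf/20$ cells. There are thus at most $n^2/(10f)\le n/2$ such $j$. Also, some uniform agent $i_0$ has at most $nt$ cells.

We define a set $U_j\subseteq A_j$ for each $j$. If $j$ is not plain, let $U_j$ be the union of the cells of $i_0$ contained in $A_j$. By Lemma 5, $|U_j|\ge\frac1{2n}$. If $j$ is plain, let $U_j$ be the union of the $4t$ longest components of $A_j$, or all of $A_j$ if it has fewer components.

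**Claim 4.** *If $j$ is plain, then $|U_j|\ge\frac1{2n}+\frac\Delta2$.*

*Proof.* Let $i$ be any noisy agent with $t_{ij}\le t$. Her cells inside $A_j$ lie in a union $C$ of at most $t$ components of $A_j$. By Lemma 5 and Claim 3,
$$W_i(C)\ge\frac{W_i([0,1])}{2n}\ge\frac1{2n}-\frac\Delta2 .$$

We next show that $W_i(U_j)\ge W_i(C)$. This is clear if $U_j=A_j$. Otherwise, let $x$ be the length of the shortest component of $U_j$. The set $C\setminus U_j$ has at most $t$ components, each of length at most $x$. The set $U_j\setminus C$ has at least $3t$ components, each of length at least $x$. The density of $W_i$ lies in $[\frac12,\frac32]$, so
$$W_i(C\setminus U_j)\le\tfrac32tx\le W_i(U_j\setminus C).$$

Thus $W_i(U_j)\ge\frac1{2n}-\frac\Delta2$ for every noisy $i$ with $t_{ij}\le t$. In particular, $|U_j|\ge\frac23(\frac1{2n}-\frac\Delta2)\ge\frac1{4n}$, so Claim 3 applies to $U_j$. Since $j$ is plain, one of the agents that it provides has $t_{ij}\le t$. For this agent, $|U_j|\ge W_i(U_j)+\Delta\ge\frac1{2n}+\frac\Delta2$. ∎

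At least $n/2$ indices are plain, so
$$\sum_j|U_j|\ge\frac12+\frac{n\Delta}4=\frac12+\frac1{1000\sqrt t}.\tag{7}$$

We now use the local agents to bound this sum from above. The sets $U_j$ together consist of at most $5nt$ disjoint intervals. So at most $5nt+f$ pairs $(a,j)$ have $|U_j\cap J_a|>0$.

For every other pair, the set $A_j\cap J_a$ is disjoint from all of $U_1,\dots,U_n$. It has length at least $\frac1{2nf}$, by the guarantee for local agent $a$. These sets are pairwise disjoint, and therefore
$$\sum_j|U_j|\le1-\frac{nf-5nt-f}{2nf}\le\frac12+\frac{10t}n.\tag{8}$$

Inequalities (7) and (8) give $t^{3/2}\ge n/10^4$. This contradicts the choice of $t$, since $500^{3/2}>10^4$. So there are more than $n^2t/200=\Omega(n^{8/3})$ cells, which completes the proof of Theorem 3. ∎

## 6 Algorithms for the Critical Floor and for $\delta$-CLB-$n$

**Theorem 4.** *A complete proportional allocation with $V_i(A_j)\ge\frac1{2n}$ for all $i,j$ can be computed with $O(n^{8/3}\log^5n)$ queries.*

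At $\theta=1/2$ there is no constant slack, so we need a more accurate splitter for the finely cut region. It is a version of the rounding of Alon and Graur [AG20] in which few agents evaluate each cut. We first show how to cut according to a sum of valuations.

**Lemma 6.** *Let $\sigma$ be a sum of $r$ agents' valuations, with repetitions allowed, and let $I$ be an interval. With $O(r)$ queries we can cut $I$ into two intervals, each with $\sigma$-value between $\sigma(I)/4$ and $3\sigma(I)/4$, and have these agents evaluate the cut.*

*Proof.* Each agent marks a point that halves her value for $I$. Cut at a weighted median of the marks, with weights $V_i(I)$. The agents whose marks are weakly to the left of the cut carry at least half of the weight, and each has at least half of her value for $I$ on the left. The right side is symmetric. ∎

**Lemma 7.** *Suppose that $B$ is partitioned into intervals, called blocks, whose endpoints everyone has evaluated. Suppose that each block is watched by at most $d$ agents, and let $W_i$ be the restriction of $V_i$ to the blocks that $i$ watches. There is a splitter that uses $O(n^2(d+H)\log(n/\eta))$ queries in total, such that $W_i(B_u)\ge(W_i(B)-\eta)/n$ for every agent $i$ and every leaf $u$.*

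*Proof.* At node $u$, consider the $r\le2n$ measures $W_i$ for $i\in N$ and $V_i$ for $i\in N_u$. Let $\sigma$ be their sum.

We maintain a partition of $B_u$ into intervals, each inside a block. The endpoints of each interval have been evaluated by $N_u$ and by the watchers of its block, so all $r$ measures are known on it. The root starts with the blocks, and children inherit their intervals from the parent.

We also maintain weights $x_I\in[0,1]$ such that, for each of the $r$ measures $\mu$,
$$\sum_Ix_I\,\mu(I)=\tfrac{|v|}{|u|}\,\mu(B_u).$$
Initially $x_I=|v|/|u|$. We repeat the following two steps.

1. While more than $r$ weights are fractional, the value vectors of their intervals are linearly dependent. Move these weights along a dependence until one of them reaches $0$ or $1$.
2. Cut each fractional interval using Lemma 6 for $\sigma$. Both parts inherit its weight.

Each cut costs $O(d+|u|)$ queries, since the other measures vanish on the block.

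After $s$ repetitions there are at most $4n$ fractional intervals, each with $\sigma$-value at most $2n(3/4)^s$. Let $B_v$ be the union of the intervals of weight $1$. For a suitable $s=O(\log(n/\eta))$, the error in each measure is at most $8n^2(3/4)^s\le\eta/(3nH)$. This gives (1). It also shows that $nW_i(B_u)/|u|$ changes by at most $\eta/H$ per level, which gives the bound at the leaves.

Node $u$ costs $O(ns(d+|u|))$ queries. Summing over nodes completes the proof. ∎

*Proof of Theorem 4.* Set $\eta=n^{-1/3}$ and $T=\lceil8K(H+1)/\eta^2\rceil=O(n^{2/3}\log^4n)$. About half of the cake will be cut coarsely and about half finely. Each agent makes up for her losses in the coarse part by watching a sample of the fine part.

> **Algorithm 3: An algorithm for proportional allocations with floor $1/2$**
>
> 1. Starting from $[0,1]$, apply Lemma 6 with $\sigma=\sum_iV_i$ to any interval of $\sigma$-value above $1/T$, until none remains. Call the resulting intervals *blocks*.
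> 2. For each agent $i$ and block $b$, let $\rho_{ib}=1+nT\,V_i(b)$. Call $b$ *light* for $i$ if $8\eta\rho_{ib}<1$.
> 3. Partition the blocks into a fine part $F$, a coarse part $C$, and residues $R_1,R_2$. Choose at most $32\eta n$ watchers for each fine block. Make these choices so that (9) below holds.
> 4. Run Algorithm 1 on $(F,R_1,\emptyset,\eta/4)$ with the splitter of Lemma 7.
> 5. Run Algorithm 1 on $(C,R_2,\emptyset,\eta/4)$ with the splitter of Lemma 3. The atoms are the coarse blocks. For $h=0,\dots,H$, agent $i$ has one claim, consisting of her light coarse blocks with $2^h\le\rho_{ib}<2^{h+1}$.
> 6. Give each agent the union of her two pieces.

Let $W_i$ be the restriction of $V_i$ to the fine blocks that $i$ watches, and let
$$Y_i=\sum_{b\subseteq C,\ b\text{ light for }i}(1-\eta\rho_{ib})\,V_i(b).$$
Step 3 requires, for every $i$,
$$W_i(F)+Y_i\ge\tfrac12+\tfrac{3\eta}4,\qquad V_i(R_1)\ge\tfrac\eta4,\qquad V_i(R_2)\ge\tfrac\eta4.\tag{9}$$
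These quantities depend only on block values, which are known.

Each block has $\frac1{4T}<\sigma(b)\le\frac1T$. So there are at most $4nT$ blocks, and $\sum_i\rho_{ib}\le2n$ for each of them. Also $\rho_{ib}\le n+1<2^{H+1}$, so the claims of an agent cover all of her light coarse blocks.

**Picking the parts and the watchers.** Independently, put each block in $F$, $C$, $R_1$ or $R_2$ with probabilities $\frac12+\eta$, $\frac12-2\eta$, $\frac\eta2$ and $\frac\eta2$. Let each agent $i$ watch each fine block $b$ independently with probability $\min\{1,8\eta\rho_{ib}\}$. A fine block has at most $16\eta n$ watchers in expectation. It has more than $32\eta n$ with probability $e^{-\Omega(\eta n)}$.

The contributions of the blocks to $W_i(F)+Y_i$ are independent, and that of block $b$ lies in $[0,V_i(b)]$. If $b$ is not light for $i$, its expected contribution is $(\frac12+\eta)V_i(b)$. If it is light, put $z=\eta\rho_{ib}\ge\eta$. Its expected contribution is then $V_i(b)$ times
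$$\big(\tfrac12+\eta\big)8z+\big(\tfrac12-2\eta\big)(1-z)\ge\tfrac12-2\eta+\tfrac72z\ge\tfrac12+\eta .$$

So each quantity in (9) has expectation at least $\eta/4$ above its target. Since $\sum_bV_i(b)^2\le1/T$, each condition fails with probability at most $e^{-\eta^2T/8}\le e^{-K}$. A union bound shows that the choices in step 3 exist.

**Query complexity.** Step 1 costs $O(n^2T)$ queries. Step 4 has $d\le32\eta n$, and costs $O(n^{8/3}\log n)$. Step 5 has $Q\le4n^2T$, and costs $O(n^2TH)$. The total is $O(n^{8/3}\log^5n)$.

**Correctness.** By Lemma 2 the allocation is complete, and
$$V_i(A_i)\ge\frac{V_i(F\cup R_1)+V_i(C\cup R_2)}n=\frac1n .$$
By Lemma 7, agent $i$ values every piece from step 4 at least $(W_i(F)-\eta/4)/n$.

Now consider her $h$-th claim, with value $\lambda_h$ and grain $\nu_h=2^{h+1}/(nT)$. By the AM–GM inequality,
$$\sqrt{Kn\nu_h\lambda_h}=\sqrt{2^{h+1}K\lambda_h/T}\le\eta\,2^h\lambda_h+\frac K{2\eta T}.$$
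The first term is at most the sum of $\eta\rho_{ib}V_i(b)$ over the blocks of the claim. The second term, summed over $h$, is at most $\eta/16$. Her claims are disjoint, so by Lemma 3 she values every piece from step 5 at least $(Y_i-\eta/16)/n$. By (9), for all $i$ and $j$,
$$V_i(A_j)\ge\frac1n\Big(\frac12+\frac{3\eta}4-\frac\eta4-\frac\eta{16}\Big)\ge\frac1{2n}.\qquad∎$$

Finally, letting everyone watch every block shows that Corollary 1 is tight up to one logarithmic factor.

**Corollary 2.** *For $0<\delta\le1$, a $\delta$-CLB-$n$ allocation can be computed with $O(n^3\log(n/\delta))$ queries.*

*Proof.* Let $\eta=\delta/(4n)$. Apply the rounding procedure in the proof of Lemma 7 once to $[0,1]$, with the measures $V_1,\dots,V_n$ and initial weight $2\eta$. With $O(n^2\log(n/\delta))$ queries, this gives a piece $R$ with $\eta\le V_i(R)\le3\eta$ for all $i$.

Run Algorithm 1 on $([0,1]\setminus R,R,\emptyset,\eta)$ with the splitter of Lemma 7, where everyone watches every component of the base. The output is complete and proportional. Every agent values every piece at least $(1-4\eta)/n$. Hence she values every piece at most $\frac1n+4\eta=\frac{1+\delta}n$, and the allocation is $\delta$-CLB-$n$. ∎

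## References

[AG20] N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

[Alo87] N. Alon. Splitting necklaces. *Advances in Mathematics*, 63, 1987.

[Azi26] H. Aziz. A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002, 2026.

[BM15] S. Brânzei and P. B. Miltersen. A dictatorship theorem for cake cutting. *IJCAI*, 2015.

[BN22] S. Brânzei and N. Nisan. The query complexity of cake cutting. *NeurIPS*, 2022.

[DS03] B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 12, 2003.

[EP84] S. Even and A. Paz. A note on cake cutting. *Discrete Applied Mathematics*, 7, 1984.

[EP11] J. Edmonds and K. Pruhs. Cake cutting really is not a piece of cake. *ACM Transactions on Algorithms*, 7, 2011.

[FH26] A. Farhadi and M. Hajiaghayi. The query complexity of envy-free division: Cake, chores, and mixed resources. arXiv:2611.11424, 2026.

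[MP25] A. Mehra and A. Psomas. On hierarchies of fairness notions in cake cutting: From proportionality to super envy-freeness. arXiv:2506.12950, 2025.

[MS26] S. Mackenzie and M. Suzuki. Exact envy-free cake cutting with polynomial expected queries. arXiv:2610.28535, 2026.

[Pro09] A. D. Procaccia. Thou shalt covet thy neighbor's cake. *IJCAI*, 2009.

[PW17] A. D. Procaccia and J. Wang. A lower bound for equitable cake cutting. *EC*, 2017.

[RW98] J. Robertson and W. Webb. *Cake-Cutting Algorithms: Be Fair If You Can*. A K Peters, 1998.

[Spe85] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.

[YB26] Q. Ye and Y. Bai. Cutting down the tower: Single-exponential envy-free cake cutting. arXiv:2609.05191, 2026.
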